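# A short proof of the generalization error induced by initialization in the NTK regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** What a trained deep neural network (DNN) retains from its initialization is a basic question about generalization. Zhang, Xu, Luo and Ma answered it in the neural tangent kernel (NTK) regime: the network retains the interpolation residual of its initial output, and a centered random initial output adds the mean square of this residual to the generalization error. In this work, we prove this result at full strength from one orthogonal decomposition, without solving a differential equation, expanding the kernel or inverting a Gram matrix. The same decomposition gives a short proof that gradient flow selects the interpolant nearest to the initialization, in parameter space and in function space at once. We show that this supporting convergence statement is false for some of the losses originally admitted, and we prove it under a necessary and sufficient condition. The condition is automatic for all admitted losses that are sums over samples, convex, or coercive.

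## 1 Introduction

An overparameterized DNN can fit its training data in many ways, so its test error depends on which fit the training selects. In the NTK regime, the network is modeled by its linearization at the initial parameters (Jacot et al., 2018; Lee et al., 2019), and the selection can be described exactly. Zhang, Xu, Luo and Ma (2020), cited below as ZXLM, used this model to isolate a component of the generalization error that is caused by the initial output.

The main result of ZXLM, which gives their paper its title, consists of their Theorems 2 and 3. They reach it in three stages. A singular value decomposition identifies the limit of gradient flow (their Theorem 5). Mercer's theorem and two lemmas transfer this limit to a reproducing kernel Hilbert space (their Theorem 6 and Corollary 1). A superposition of two flows then shows that the limit is linear in the labels (their Lemma 3).

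Our proof uses none of these stages. The functions that vanish on the training inputs are exactly those orthogonal to the kernel sections at these inputs. Hence minimum-norm interpolation is the inverse of a linear map, and its linearity is all that the main result needs.

This paper contains the following results.

i) We prove Theorems 2 and 3 of ZXLM, under the same numbers, from a three-line lemma. The Gram matrix may be singular, and the initial output need not have a second moment.

ii) From the same lemma, we obtain the equivalence between gradient flow and norm minimization (Theorem 1). One argument serves both parameters and functions, and it covers kernels of infinite rank.

iii) We give a polynomial loss for which Theorem 5 and Corollary 1 of ZXLM fail as printed. These two statements therefore cannot be proved in their literal form. Theorem 1 gives their conclusions in every case in which they are true.

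## 2 Related works

For the squared loss and an invertible Gram matrix, the decomposition in Theorem 2 already appears in Jacot et al. (2018, Section 5) and Lee et al. (2019, Section 2.2), who solve the training dynamics by an operator exponential. It can also be read from the closed formula for kernel interpolation, which is the shortest earlier route we know. That formula comes from the representer argument (Kimeldorf and Wahba, 1971), followed by the solution of a Gram system. We keep only the orthogonality step, which removes both the computation and the invertibility assumption. This step, Lemma 1 below, is the classical minimum-norm property of the pseudoinverse (Penrose, 1956). We prove it and claim no novelty for it.

Gunasekar et al. (2018, Section 2.1) identify the limit of gradient descent on a linear model, assuming that the loss is driven to its minimum, by noting that the updates lie in the span of the data; see also Belkin (2021, Section 3.9). We use this observation. Azizan and Hassibi (2019) prove convergence of stochastic iterations for convex and quasi-convex per-sample losses by tracking the distance to an interpolant, and Theorem 1(c) uses that idea in continuous time. Li et al. (2022) treat quasi-convex losses with locally Lipschitz gradient through mirror flows. The convergence step in Theorem 1(b) is Lyapunov's classical argument, which needs neither quasi-convexity nor a Lipschitz gradient.

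The passage from parameters to functions is usually made by computing the kernel norm in terms of the feature map, as in ZXLM or in Steinwart and Christmann (2008, Theorem 4.21). We bypass this computation by applying Lemma 1 in each space. The two norms are never compared.

## 3 Preliminary

### 3.1 Notations

$\Omega\subset\mathbb R^d$: a compact domain; $X=(x_1,\dots,x_n)$: the training inputs in $\Omega$; $Y=(y_1,\dots,y_n)\in\mathbb R^n$: the labels; $g(X)$: the vector $(g(x_1),\dots,g(x_n))$; $f$: the target function; $h_{\rm ini}$: the initial output; $R(g,f)=\|g-f\|_{L^2(\Omega)}^2$: the generalization error. Since functions are evaluated at $X$, they are understood to be defined at every point.

### 3.2 NTK regime of DNN

Let $\theta_0\in\mathbb R^m$ be the initial parameters, and let $\varphi(x)\in\mathbb R^m$ be the parameter gradient of the network output at $(x,\theta_0)$. The linearized network and its NTK are

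$$
h(x,\theta)=h_{\rm ini}(x)+\varphi(x)\cdot(\theta-\theta_0),\qquad k(x,x')=\varphi(x)\cdot\varphi(x'). \tag{1}
$$

Write the loss as $\ell(z)=\operatorname{dist}(z,Y)$, where $z\in\mathbb R^n$ is the vector of training outputs. For fixed $Y$, the assumptions in Section 4 of ZXLM amount to the following.

**(L)** The function $\ell$ is nonnegative and $C^1$, and $Y$ is both its only zero and its only critical point.

The gradient flows in parameter space and in function space are

$$
\dot\theta(t)=-\sum_{i=1}^n\partial_i\ell(z(t))\,\varphi(x_i),\qquad \theta(0)=\theta_0,\qquad z(t)=h(X,\theta(t)), \tag{2}
$$

$$
\partial_t h(x,t)=-\sum_{i=1}^n\partial_i\ell(z(t))\,k(x,x_i),\qquad h(\cdot,0)=h_{\rm ini},\qquad z(t)=h(X,t). \tag{3}
$$

Our statements apply to every solution on $[0,\infty)$. Uniqueness of solutions is not required.

### 3.3 Reproducing kernel Hilbert space (RKHS)

A kernel is a symmetric positive semi-definite function $k$ on $\Omega\times\Omega$. Its RKHS $H_k$ is the Hilbert space of functions that contains every $k(\cdot,x)$ and satisfies

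$$
g(x)=\langle k(\cdot,x),g\rangle_k\qquad(g\in H_k,\ x\in\Omega) \tag{4}
$$

(Aronszajn, 1950). We use only this definition. The Gram matrix is $K=(k(x_i,x_j))_{i,j}$. For the kernel (1), $K$ is invertible exactly when the vectors $\varphi(x_i)$ are linearly independent, which is the rank hypothesis of ZXLM's Theorem 5. In statements that do not involve $\theta$, the kernel is arbitrary.

## 4 Equivalent optimization problems in the NTK regime

The two ways of choosing an interpolant near the initialization are

$$
\min_\theta\ \|\theta-\theta_0\|_2\quad\text{subject to}\quad h(X,\theta)=Y, \tag{5}
$$

$$
\min_{h\in h_{\rm ini}+H_k}\ \|h-h_{\rm ini}\|_k\quad\text{subject to}\quad h(X)=Y. \tag{6}
$$

By Lemma 1 in Appendix A, each has a unique solution whenever its constraint can be met. As in ZXLM, $h_k(\cdot;h_{\rm ini},X,Y)$ denotes the solution of (6). The next theorem, also proved in Appendix A, links the two problems to each other and to training.

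**Theorem 1.**

(a) *If $\theta^*$ solves (5), then $h(\cdot,\theta^*)$ is the unique solution of (6).*

(b) *Assume (L), and let $K$ be invertible. Then both problems are solvable. A solution of (2) converges to the solution of (5) if and only if $z(t)$ is bounded. The same holds for (3) and (6), with convergence in $\|\cdot\|_k$ and hence pointwise.*

(c) *Under the assumptions of (b), $z(t)$ is bounded whenever $\ell$ has the form $\sum_i\ell_i(z_i)$, or is convex, or is coercive, meaning that $\ell(z)\to\infty$ as $\|z\|_2\to\infty$.*

Two comments are in order. First, all the losses in (c) lead to the same trained network. They include the $L^p$ losses with $1<p<\infty$ and their mixtures, as well as bounded nonconvex losses such as $\sum_i(1-e^{-(z_i-y_i)^2})$. Second, ZXLM state the convergence in (b) without the boundedness condition. Part (c) confirms their statement for $n=1$, and Appendix C refutes it for every $n\ge2$. Their main result, to which we now turn, is unaffected.

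## 5 Impact of non-zero initial output

The following two theorems are proved in Appendix B from Lemma 1 alone.

**Theorem 2.** *For any kernel $k$, any training set $(X,Y)$ and any function $h_{\rm ini}$,*

$$
h_k(\cdot;h_{\rm ini},X,Y)=h_k(\cdot;0,X,Y)+h_{\rm ini}-h_k(\cdot;0,X,h_{\rm ini}(X)). \tag{7}
$$

*More precisely, if two of the three interpolants exist, then so does the third, and (7) holds. All three exist when $K$ is invertible.*

Thus the initial output enters the final one only through its interpolation residual. When the initial output is centered, this residual is centered too, and it contributes a pure variance term.

**Theorem 3.** *Fix a Borel measurable kernel $k$, inputs $X$ and a target $f\in L^\infty(\Omega)$. Let $h_{\rm ini}$ be a jointly measurable random function with $\mathbb E\,h_{\rm ini}(x)=0$ at the training inputs and at almost every $x\in\Omega$. Suppose that the interpolants below exist almost surely. Then, in $[0,\infty]$,*

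$$
\begin{aligned}
\mathbb E\,R\big(h_k(\cdot;h_{\rm ini},X,f(X)),f\big)
={}&R\big(h_k(\cdot;0,X,f(X)),f\big)\\
&+\mathbb E\,R\big(h_k(\cdot;0,X,h_{\rm ini}(X)),h_{\rm ini}\big).
\end{aligned} \tag{8}
$$

The measurability and existence conditions only give meaning to the terms of (8), and they are implicit in ZXLM. The last term is the generalization error induced by initialization. It is positive unless, almost surely, $h_{\rm ini}$ agrees almost everywhere with its own interpolant.

## 6 AntiSymmetrical Initialization trick (ASI)

ZXLM remove the last term of (8) by training $(h(x,\theta)-h(x,\theta'))/\sqrt2$ from $\theta=\theta'=\theta_0$. Their verification (their Theorem 4) is already short, and we only recall it. The new initial output is zero, and the new feature vector $(\varphi,-\varphi)/\sqrt2$ has the same kernel $k$. The linearized network therefore follows (3) from zero. For the losses in Theorem 1(c) and invertible $K$, it converges to $h_k(\cdot;0,X,Y)$.

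## 7 Discussion

The error induced by initialization is a property of minimum-norm interpolation, and no dynamics are needed to compute it. Training enters only in showing that the interpolant is reached. Under (L) and the rank hypothesis, the sole obstruction to this is escape to infinity.

As in ZXLM, the theorems concern the linearized network, and Theorem 3 holds the kernel fixed while the initial output varies. We do not estimate the difference between a finite nonlinear network and its linearization.

# Appendix

## A Proofs for the kernel-norm minimization framework

Let $E$ be a real inner product space, let $v_1,\dots,v_n\in E$, and put

$$
V=\operatorname{span}(v_1,\dots,v_n),\qquad Su=(\langle v_i,u\rangle)_{i=1}^n .
$$

**Lemma 1.** *The restriction $S:V\to S(E)$ has a linear inverse $A$. For each $b\in S(E)$, the vector $Ab$ is the unique solution of $Su=b$ of least norm.*

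*Proof.* We have $\ker S=V^\perp$, and $E=V\oplus V^\perp$ because $V$ is finite-dimensional. So $S$ maps $V$ bijectively onto $S(E)$. The solutions of $Su=b$ are the vectors $Ab+w$ with $w\in V^\perp$, and $\|Ab+w\|^2=\|Ab\|^2+\|w\|^2$. ∎

We apply the lemma in two settings.

| Setting | $E$ | $v_i$ | $u$ |
|---|---|---|---|
| parameters | $\mathbb R^m$ | $\varphi(x_i)$ | $\theta-\theta_0$ |
| functions | $H_k$ | $k(\cdot,x_i)$ | $h-h_{\rm ini}$ |

By (1) and (4), the training outputs are $z=h_{\rm ini}(X)+Su$ in both. Thus (5) and (6) each ask for the least-norm solution of $Su=Y-h_{\rm ini}(X)$. In both settings the Gram matrix of the $v_i$ is $K$. If $K$ is invertible, then $\dim V=n$, so $S:V\to\mathbb R^n$ is an isomorphism.

*Proof of Theorem 1.* (a) By Lemma 1, $\theta^*-\theta_0=\sum_i a_i\varphi(x_i)$ for some numbers $a_i$. Hence $h(\cdot,\theta^*)-h_{\rm ini}=\sum_i a_ik(\cdot,x_i)$. In the function setting, this vector lies in $V$ and meets the constraint, so Lemma 1 makes it the unique minimizer.

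(b) In either setting, the minimizer is $u^*=A(Y-h_{\rm ini}(X))$. Define $F(u)=\ell(h_{\rm ini}(X)+Su)$ on $V$. Since $S:V\to\mathbb R^n$ is an isomorphism, (L) says that $F\ge0$ and that $u^*$ is its only zero and its only critical point. Integrating (2) or (3) in time shows that $u(t)$ is a $C^1$ curve in $V$, and

$$
\dot u=-\sum_i\partial_i\ell(z)\,v_i=-\nabla F(u),\qquad \frac{d}{dt}F(u)=-\|\nabla F(u)\|^2. \tag{9}
$$

Suppose that $z(t)$ is bounded. Then the trajectory $u(t)=A(z(t)-h_{\rm ini}(X))$ has compact closure $C$. If $u^*\notin C$, then $\|\nabla F\|$ has a positive minimum on $C$, and (9) drives $F$ below zero, which is impossible. So $u^*\in C$, and the nonincreasing function $F(u(t))$ tends to $0$. Every cluster point of $u(t)$ as $t\to\infty$ is therefore a zero of $F$, and $u(t)\to u^*$. Conversely, if $u(t)$ converges, then $z(t)$ is bounded.

(c) By (9), $\ell(z(t))\le\ell(z(0))$, which settles the coercive case. In the other two cases,

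$$
(z-Y)\cdot\nabla\ell(z)\ge0\qquad\text{for all }z. \tag{10}
$$

For convex $\ell$, the left side is at least $\ell(z)-\ell(Y)\ge0$. For $\ell=\sum_i\ell_i(z_i)$, varying one coordinate of $Y$ in (L) shows that $y_i$ is the strict minimizer and the only critical point of $\ell_i$. So $\ell_i'(s)$ has the sign of $s-y_i$, and (10) holds term by term. Now (9) and (10) give

$$
\frac{d}{dt}\|u-u^*\|^2=-2\,(z-Y)\cdot\nabla\ell(z)\le0,
$$

so $u(t)$ and $z(t)$ are bounded. ∎

*Remark.* Solutions on $[0,\infty)$ always exist. Peano's theorem gives a local solution of (9) in $V$. By (9) and Cauchy–Schwarz, $\|u(t)\|^2\le t\int_0^t\|\dot u\|^2\le tF(0)$, which excludes blow-up in finite time.

## B Proofs for the impact of non-zero initial output

In this section $S$ and $A$ refer to the function setting, so $Sg=g(X)$.

*Proof of Theorem 2.* By Lemma 1, the three interpolants exist exactly when $Y-h_{\rm ini}(X)$, $Y$ and $h_{\rm ini}(X)$, respectively, lie in the subspace $S(H_k)$. Any two of these conditions imply the third, and all hold if $K$ is invertible. Since $A$ is linear,

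$$
h_k(\cdot;h_{\rm ini},X,Y)=h_{\rm ini}+A\big(Y-h_{\rm ini}(X)\big)=AY+h_{\rm ini}-A\,h_{\rm ini}(X).
$$

This is (7), because $Ab=h_k(\cdot;0,X,b)$. ∎

*Proof of Theorem 3.* By (7), the prediction error is $e+\rho$, where $e=Af(X)-f$ is deterministic and $\rho=h_{\rm ini}-Ah_{\rm ini}(X)$. Since $A$ is linear, $\rho(x)$ is a linear combination of $h_{\rm ini}(x),h_{\rm ini}(x_1),\dots,h_{\rm ini}(x_n)$ with deterministic coefficients. For almost every $x$, it is therefore integrable with mean zero, and

$$
\mathbb E\big(e(x)+\rho(x)\big)^2=e(x)^2+\mathbb E\,\rho(x)^2\quad\text{in }[0,\infty].
$$

Integrating over $\Omega$ and applying Tonelli's theorem gives (8). ∎

## C A loss for which the flow does not converge

The proof of Theorem 5 in ZXLM infers $z(t)\to Y$ from $\nabla\ell(z(t))\to0$. This inference needs compactness, and the conclusion itself can fail. The polynomial below follows the pattern of classical calculus examples in which an expected saddle point is missing; see Calvert and Vamanamurthy (1980) and Sontag (2013).

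**Proposition 1.** *For $n\ge2$, let $\operatorname{dist}(z,Y)=L(z-Y)$, where*

$$
L(r)=r_1^2+G(r)^2+\sum_{i=3}^n r_i^2,\qquad G(r)=2+(r_1-1)^2(r_2-2).
$$

*This loss satisfies (L) for every $Y$. However, for any linearized network with invertible $K$ and the labels $Y=h_{\rm ini}(X)-(2,0,\dots,0)$, no solution of (2) or (3) converges to an interpolant.*

*Proof.* Clearly $L\ge0$ and $L(0)=0$. Also,

$$
\partial_2L=2G\,(r_1-1)^2,\qquad \partial_1L=2r_1+4G\,(r_1-1)(r_2-2).
$$

At a critical point, the first formula gives $G\,(r_1-1)=0$, and the second then gives $r_1=0$. It follows that $r_2=G=0$, and the remaining coordinates vanish as well. Every zero of $L$ is a minimizer and hence a critical point, so (L) holds.

The residual $r(t)=z(t)-Y$ starts at $(2,0,\dots,0)$, where $L=4$. On the hyperplane $r_1=1$ we have $L\ge5$. By (9) the loss never increases, so $r(t)$ never meets this hyperplane. Hence $z_1(t)-y_1>1$ for all $t\ge0$. ∎
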